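# Orthogonal Least Squares recovers all $k$-sparse vectors from $O(k\log k)$ designed measurements, whatever the number of atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soussen, Gribonval, Idier and Herzet showed that Orthogonal Matching Pursuit (OMP) and Orthogonal Least Squares (OLS) have the same worst case condition for recovering a $k$-atom support in $k$ iterations. We show that the gap between the two algorithms is unbounded once extra iterations are allowed. For every $k$ and $n$, we construct a dictionary of $n$ atoms in dimension $m=(12\lceil\log_2k\rceil+37)k$ on which OLS, in exact arithmetic, recovers every $k$-sparse vector from noise-free data. No assumption is made on the support, the signs or the amplitudes. The dimension does not depend on $n$ and is within a factor $O(\log k)$ of the $2k$ measurements that any decoder needs. For $k\geqslant2$, OMP and basis pursuit need a dimension that grows like $\log n$ on every dictionary. Our dictionaries are extremely ill-conditioned, so the result concerns the power of the OLS rule and does not provide a practical sensing scheme.

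**Index Terms.** Orthogonal Least Squares; Orthogonal Matching Pursuit; forward selection; delayed recovery; number of measurements.

## I. Introduction

Orthogonal Matching Pursuit [2] and Orthogonal Least Squares [3] build a sparse approximation one atom at a time. OMP adds the atom that is most correlated with the residual. OLS, which statisticians call forward selection, adds the atom that leaves the smallest least squares error. The two rules differ only by a normalization of the projected atoms. Davies and Eldar [5] pointed out that the relation between the two algorithms was poorly understood.

Soussen, Gribonval, Idier and Herzet [1] settled the case of $k$ iterations: Tropp's Exact Recovery Condition (ERC) [4] is the exact worst case condition for both algorithms. They also found evidence that OLS is the stronger one. Under a spark assumption, OLS reaches every subset for some input, whereas OMP may miss a subset for all inputs. The inputs used in that result have rapidly decaying amplitudes, chosen according to the subset.

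### A. Main objective of the paper

We ask whether this advantage can be turned into a guarantee for *all* sparse inputs that OMP cannot match on *any* dictionary. Our criterion is the smallest dimension $m$ of an $n$-atom dictionary on which an algorithm recovers every $k$-sparse vector. By [1], the algorithms can only differ if they may select some wrong atoms, which receive zero weight at the end. This is known as delayed recovery [1], [6].

### B. Existing results

The $k$-step guarantees for OLS rely on the ERC [1] or on the Restricted Isometry Property (RIP) [9], [10]. Under the RIP, $O(k)$ iterations suffice for OMP [7] and for OLS [8]. This yields $m=O(k\log(n/k))$, which is, to our knowledge, the best previous bound for OLS. Weaker conditions are known for decaying amplitudes [11]. OMP also recovers all supports in certain continuous dictionaries, but these live in infinite dimension [12].

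The factor $\log(n/k)$ is necessary for the RIP and for basis pursuit [13], [14]. It is not needed for identifiability, since Prony's method recovers all $k$-sparse vectors from $2k$ suitable measurements [13, Ch. 2]. That method is an algebraic decoder tied to its matrix. Linear programming also avoids the logarithm, provided the amplitudes are non-negative [15]. We know of no earlier result in which a standard greedy algorithm recovers all signed sparse vectors in a dimension independent of $n$.

### C. Removing the dependence on the number of atoms

Our results are the following.

- For all $k$ and $n$, there are dictionaries with $O(k\log k)$ rows and $n$ atoms on which OLS recovers every $k$-sparse vector in $O(k\log k)$ iterations, however ties are broken (Theorem 1).
- For fixed $k\geqslant2$, the ratio between the dimension needed by OMP or basis pursuit and the dimension needed by OLS tends to infinity with $n$ (Corollary 1).

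The algorithm is unmodified OLS, but the dictionaries are designed for it. Their parameters are doubly exponential in $n$, and they depend on an integer whose existence we prove without computing it. Arithmetic is assumed exact. Some ill-conditioning is unavoidable, because $n$ unit vectors in a fixed dimension have coherence tending to 1. Ours is much more severe than this argument requires.

The proof borrows three ideas from other areas. Rapidly growing coordinates are a standard device in discrete geometry [16]. The bound on transcendence degrees in Appendix B is an elementary case of Abhyankar's inequality [17]. The halving argument in Appendix C is of the kind used to bound the number of ones in a binary matrix with a forbidden pattern [18], [19].

### D. Organization of the paper

Section II defines the algorithms and the notion of recovery. Section III presents the dictionaries and the main theorem, and reduces its proof to five lemmas. Section IV compares OLS with OMP and basis pursuit. The lemmas are proved in the appendices.

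## II. Notations and prerequisites

The dictionary is a real matrix $A=[a_1,\dots,a_n]$ whose $m$ rows are indexed by $0,\dots,m-1$. The Euclidean norm is $\|\cdot\|$. The support of the unknown vector $x$ is $\mathcal Q^\star$. Its atoms are called *true* and the others *wrong*. For an input $y$ and a subset $\mathcal Q$, the residual $r_{\mathcal Q}$ is the component of $y$ orthogonal to the atoms indexed by $\mathcal Q$.

### A. OMP and OLS algorithms

Both algorithms start from $\mathcal Q_0=\emptyset$. Step $q=0,1,\dots$ selects an index $p_q$ and sets $\mathcal Q_{q+1}=\mathcal Q_q\cup\{p_q\}$. The rules are

$$
\text{OMP: }\ p_q\in\arg\max_{j\notin\mathcal Q_q}|\langle r_{\mathcal Q_q},a_j\rangle|,
\qquad
\text{OLS: }\ p_q\in\arg\min_{j\notin\mathcal Q_q}\|r_{\mathcal Q_q\cup\{j\}}\|.
$$

A *run* is any sequence of selections allowed by the rule. Rescaling the atoms does not change the runs of OLS. Our dictionaries may therefore be normalized without affecting recovery.

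### B. Definition of successful recovery

**Definition 1.** An algorithm *recovers* $x$ if every run with input $y=Ax$, stopped when the residual vanishes, ends with a subset containing $\mathcal Q^\star$.

Each step of such a run strictly decreases the residual, so the selected atoms are linearly independent. The final least squares coefficients are thus exactly $x$.

## III. Overview of our recovery analysis of OLS

### A. Graded dictionaries

Fix $k\geqslant1$ and set

$$
R=6\lceil\log_2k\rceil+18,\qquad m=(2R+1)k .
$$

Fix positive numbers $z_1,\dots,z_{2k}$ that are algebraically independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem, one may take $e^{\sqrt2},e^{\sqrt3},e^{\sqrt5},\dots$, using the first $2k$ primes. For $0\leqslant r<m$, define

$$
b(r)=\min\{1+\lfloor r/R\rfloor,\,2k\},\qquad
D_b(t)=\prod_{l=1}^{b}(t+z_l),\qquad
\varphi_r(t)=\frac{t^r}{D_{b(r)}(t)} .
$$

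These are the rows of a Vandermonde matrix, with a new pole introduced every $R$ rows.

**Definition 2.** Let $N\geqslant2$ be an integer. A dictionary is *$N$-graded* if its entries are

$$
A_{rj}=\varepsilon^r\bigl(\varphi_r(t_j)+E_{rj}\bigr),\qquad |E_{rj}|\leqslant\varepsilon ,
\tag{1}
$$

where the nodes $t_1,\dots,t_n$ and the number $\varepsilon$ satisfy

$$
t_1\geqslant N,\qquad t_{j+1}\geqslant t_j^N,\qquad 0<\varepsilon\leqslant t_n^{-N}.
\tag{2}
$$

Such dictionaries exist for all $N$ and $n$. One may take $E=0$. Allowing $E\neq0$ shows that the class has non-empty interior and contains rational matrices. Deleting atoms from an $N$-graded dictionary leaves an $N$-graded dictionary with the same $\varepsilon$.

### B. Main theorem

**Theorem 1 [Uniform recovery by OLS in a dimension independent of $n$].** *There is an integer $N$, depending only on $k$ and $z_1,\dots,z_{2k}$, such that the following holds for every $n$ and every $N$-graded dictionary with $n$ atoms.*

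1. *Any set of at most $m$ atoms is linearly independent.*
2. *Let $x$ have a support $\mathcal Q^\star$ of cardinality $d$, with $1\leqslant d\leqslant k$. Let $y=Ax+e$ with $\|e\|\leqslant\varepsilon^m\min_{i\in\mathcal Q^\star}|x_i|$. Then every run of OLS of length $\min(2Rd,n)$ selects all the true atoms.*

*In particular, OLS recovers every $k$-sparse vector in at most $2Rk$ iterations.*

The last assertion follows from the two parts with $e=0$. Indeed, $\mathcal Q_q\cup\mathcal Q^\star$ has at most $m$ elements when $q\leqslant2Rk$, so the residual vanishes exactly when $\mathcal Q^\star\subseteq\mathcal Q_q$.

Part 1 rests on a determinant formula. Let $M$ be the matrix $[\varphi_r(t_j)]$. We call a minor *leading* if its rows are $0,\dots,q$ for some $q$.

**Lemma 1.** *For $0\leqslant q<m$, there is a constant $\gamma_q\neq0$ such that, for all positive $\tau_0,\dots,\tau_q$,*

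$$
\det[\varphi_r(\tau_l)]_{0\leqslant r,l\leqslant q}
=\gamma_q\,\frac{\prod_{l<l'}(\tau_{l'}-\tau_l)}{\prod_lD_{b(q)}(\tau_l)} .
\tag{3}
$$

*Moreover, there is a constant $C$, depending only on $k$ and the $z_l$, with the following properties under (1)–(2). All minors of $M+E$ have modulus at most $t_n^C$ and differ from those of $M$ by at most $\varepsilon t_n^C$. All leading minors of $M$ have modulus at least $t_n^{-C}$.*

When $N>2C$, no leading minor of $M+E$ vanishes. This proves part 1.

### C. Main concepts

#### 1) A limit of counterexamples

Assume that part 2 fails for arbitrarily large $N$. Each counterexample is a run of length $2Rd$ that misses a true atom. Delete all atoms that are neither true nor selected. The run remains valid, and at most $m$ atoms are left.

There are now finitely many possibilities for $n$, $\mathcal Q^\star$ and $(p_0,\dots,p_{2Rd-1})$. We keep an infinite set of values of $N$ for which these data are the same. The quantities $t_j$, $x_i$, $\varepsilon$, $E$ and $e$ become sequences indexed by $N$.

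Fix a non-principal ultrafilter on this index set, and identify two sequences if they agree on a member of the ultrafilter. Real sequences then form an ordered field $\mathbb F$, in which every element has a limit in $[-\infty,+\infty]$. In Lemmas 2–5 and their proofs, inequalities and limits are understood in $\mathbb F$. The symbol $o(1)$ denotes an element with limit zero, and $C$ denotes a constant independent of $N$ whose value may change. By (2),

$$
\lim t_1=+\infty,\qquad \log t_i=o(\log t_j)\ \text{ for }i<j,\qquad \varepsilon t_n^C=o(1).
\tag{4}
$$

#### 2) Weights and regular blocks

The steps $0\leqslant q<2Rd$ form $2d$ *blocks* of length $R$, step $q$ belonging to block $b(q)$. A step is *inner* if it is not the last one of its block. Let $\mathcal U_q=\mathcal Q^\star\setminus\mathcal Q_q$, which is never empty. At step $q$, define

$$
w_i=\frac{x_i}{D_{b(q)}(t_i)}\prod_{p\in\mathcal Q_q}\Bigl(1-\frac{t_i}{t_p}\Bigr)\quad(i\in\mathcal U_q),
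\qquad
\mu_0=\sum_{i\in\mathcal U_q}w_i,\qquad \mu_1=\sum_{i\in\mathcal U_q}w_it_i .
$$

At an inner step, OLS essentially selects the node nearest to the weighted mean $\mu_1/\mu_0$. The weights have arbitrary signs, so $\mu_0$ may almost vanish. OLS may then select a very large wrong node. This barely changes the weights, and the cancellation can persist.

The poles are there to break such cancellations. Informally, sustaining one in a new block uses up one of the $d$ free parameters of $x$.

**Definition 3.** A block is *regular* if, at each of its steps,

$$
|w_i|\leqslant t_i^{\,d}\,|\mu_0|\qquad\text{for all }i\in\mathcal U_q .
\tag{5}
$$

**Lemma 2 [Few blocks carry cancellations].** *At least $d$ of the $2d$ blocks are regular.*

**Lemma 3 [Selection rule].** *At an inner step $q$ of a regular block, $\rho=\mu_1/\mu_0$ is well defined and*

$$
|\rho-t_{p_q}|\leqslant2|\rho-t_j|+1\qquad\text{for all }j\notin\mathcal Q_q .
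\tag{6}
$$

#### 3) Heights and stalls

For $s\in\mathcal U_q$, let $X_s(q)=\max\{|x_i|:i\in\mathcal U_q,\ i<s\}$, with $X_s(q)=0$ if this set is empty. Define

$$
c_s(q)=\lim\frac{\log\bigl(X_s(q)/|x_s|\bigr)}{\log t_s}\in[-\infty,+\infty],
\qquad
\sigma_s(q)=\mathrm{Card}\{p\in\mathcal Q_q:p<s\}-b(q).
$$

The *height* of $s$ is

$$
\eta_s(q)=\lceil c_s(q)\rceil-\sigma_s(q)\in\mathbb Z\cup\{\pm\infty\}.
$$

It counts the powers of $t_s$ by which $w_s$ falls short of the weights of lower index. The *leader* at step $q$ is the largest $s\in\mathcal U_q$ with $\eta_s(q)\leqslant1$. It exists because the smallest element of $\mathcal U_q$ has height $-\infty$.

**Lemma 4 [Progress of the leader].** *At an inner step $q$ of a regular block, the leader $\ell$ satisfies $p_q\leqslant\ell$. If $\eta_\ell(q)\leqslant-1$, then $p_q=\ell$.*

We call *stall* an inner step of a regular block that selects a wrong atom. By Lemma 4, the leader at a stall has height 0 or 1, and the stall lowers this height by one. Heights can rise again when a new block starts, so the same atom may lead many stalls. The last lemma limits these repetitions.

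**Lemma 5 [Number of stalls].** *There are at most $6d\log_2d+16d$ stalls.*

### D. Proof of Theorem 1

It remains to refute the counterexamples to part 2. By Lemma 2, the regular blocks contain at least

$$
d(R-1)\geqslant6d\log_2d+17d
$$

inner steps. Fewer than $d$ of them select a true atom, since the run misses one. Hence there are more than $6d\log_2d+16d$ stalls, which contradicts Lemma 5. Part 2 therefore holds for all sufficiently large $N$. ∎

## IV. Discrimination between OLS, OMP and basis pursuit

### A. Bad recovery with OMP

A dictionary with a subset that OMP never reaches was exhibited in [1]. The standard volume argument, as used for basis pursuit in [14], shows that every sufficiently large dictionary has such a subset, even with extra iterations. We include it for comparison.

**Proposition 1.** *Let $2\leqslant k\leqslant n$ and $h=\lfloor k/2\rfloor$. Let $A$ be any real $m\times n$ matrix with $\binom nh>(2h+1)^m$. Then there is a non-empty subset $\mathcal S$ of at most $k$ indices such that no run of OMP, on any input in the column span of $A$, selects all of $\mathcal S$ before stopping at zero residual.*

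*Proof.* Equip the column span with the norm $\|v\|_A=\min\{\|c\|_1:Ac=v\}$. For each subset $\mathcal T$ of cardinality $h$, the point $v_{\mathcal T}=\sum_{i\in\mathcal T}a_i$ has norm at most $h$. By comparing volumes, at most $(2h+1)^m$ points of this ball can be at mutual distances at least 1. Hence $\|v_{\mathcal T}-v_{\mathcal T'}\|_A<1$ for some $\mathcal T\neq\mathcal T'$. Let $\mathcal S$ be their symmetric difference.

Suppose that a run selects all of $\mathcal S$. Let $i$ be the last such index to be selected, and let $r\neq0$ be the residual just before. Then $r$ is orthogonal to the other atoms of $\mathcal S$. Since $r$ lies in the column span, $|\langle r,a_i\rangle|=\max_j|\langle r,a_j\rangle|>0$. Thus

$$
|\langle r,a_i\rangle|=|\langle r,v_{\mathcal T}-v_{\mathcal T'}\rangle|
\leqslant\|v_{\mathcal T}-v_{\mathcal T'}\|_A\,|\langle r,a_i\rangle|<|\langle r,a_i\rangle| ,
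$$

a contradiction. ∎

The argument uses a norm that is fixed in advance. It does not apply to OLS, whose normalization changes with the selected subset.

### B. Comparison of the numbers of measurements

Let $m_{\rm OLS}(k,n)$ be the least number of rows of an $n$-atom dictionary on which OLS recovers all $k$-sparse vectors. Define $m_{\rm OMP}$ and $m_{\rm BP}$ in the same way for OMP and basis pursuit. For the latter, we use the following known bound [14], [13, Th. 10.11]: if every $2h$-sparse $x$ minimizes $\|c\|_1$ subject to $Ac=Ax$, then $m\geqslant h\ln(n/(4h))/\ln9$.

**Corollary 1.** *For $k\geqslant2$, $n\geqslant2k$ and $h=\lfloor k/2\rfloor$,*

$$
2k\leqslant m_{\rm OLS}(k,n)\leqslant(12\lceil\log_2k\rceil+37)\,k,
$$

$$
m_{\rm OMP}(k,n)\geqslant\frac{h\ln(n/h)}{\ln(k+1)},\qquad
m_{\rm BP}(k,n)\geqslant\frac{h\ln(n/(4h))}{\ln9}.
$$

*Proof.* Recovery forces $A$ to be injective on $k$-sparse vectors, so any $2k$ atoms are independent. The other bounds follow from Theorem 1, from Proposition 1 with $\binom nh\geqslant(n/h)^h$, and from the quoted result. ∎

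For $k\geqslant2$ and large $n$, OMP and basis pursuit therefore fail on some $k$-sparse vectors in the dictionaries of Theorem 1. This remains true after any fixed preconditioning or rescaling of the atoms.

The extra iterations are essential. If OLS recovered all $k$-sparse vectors without a wrong selection, the normalized dictionary would satisfy the ERC on every support of size $k$ [1, Th. 2]. OMP would then succeed too [4], contradicting Proposition 1.

## V. Conclusions

OMP and OLS have the same worst case guarantees over $k$ iterations. With extra iterations and a designed dictionary, OLS recovers all $k$-sparse vectors in a dimension that does not depend on the number of atoms. For $k\geqslant2$, neither OMP nor basis pursuit can do so. The better reachability of OLS observed in [1] thus has a counterpart that holds for all inputs at once.

We leave two questions open. The first is whether $O(k)$ rows suffice, since the factor $\log k$ enters only through Lemma 5. The second is whether the dimension can remain independent of $n$ when the entries have a number of digits polynomial in $n$.

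## Appendix A. Determinants and the OLS selection rule

*Proof of Lemma 1.* For $r\leqslant q$,

$$
D_{b(q)}(t)\,\varphi_r(t)=t^r\prod_{l=b(r)+1}^{b(q)}(t+z_l).
$$

This polynomial has degree $r+b(q)-b(r)\leqslant q$ and vanishes at $0$ to order exactly $r$. The $q+1$ polynomials so obtained form a basis of the polynomials of degree at most $q$. Formula (3) follows from the Vandermonde determinant, where $\gamma_q$ is the determinant of the change of basis.

The entries of $M$ are at most $t_n^m$, and those of $E$ have modulus at most $\varepsilon$. Expanding the minors gives the two upper bounds. Distinct nodes differ by at least 1, so (3) gives the lower bound. Constant factors are absorbed into powers of $t_n\geqslant2$. ∎

*Proof of Lemma 3.* Write $\mathcal Q=\mathcal Q_q$, $\mathcal U=\mathcal U_q$ and $X=\max_{i\in\mathcal U}|x_i|$. The definition of the weights gives $|x_i|\leqslant t_n^C|w_i|$. By (5),

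$$
0<X\leqslant t_n^C|\mu_0| .
\tag{7}
$$

In particular, $\mu_0\neq0$.

Subtracting the contribution of the selected true atoms from $y$ does not change the residuals. We may thus replace $y$ by

$$
y'=\sum_{i\in\mathcal U}x_ia_i+e,
\qquad\text{for which}\qquad
\Bigl|\varepsilon^{-r}y'_r-\sum_{i\in\mathcal U}x_i\varphi_r(t_i)\Bigr|\leqslant(d+1)\varepsilon X .
\tag{8}
$$

For $j\notin\mathcal Q$, the squared residual is a ratio of Gram determinants:

$$
\|r_{\mathcal Q\cup\{j\}}\|^2=\frac{\det\mathrm{Gram}(A_{\mathcal Q},a_j,y')}{\det\mathrm{Gram}(A_{\mathcal Q},a_j)} .
$$

Let $\Delta_j$ and $\Delta_{ji}$ be the leading minors of $M$ on the ordered columns $(\mathcal Q,j)$ and $(\mathcal Q,j,i)$, with $\Delta_{jj}=0$. Expand both Gram determinants by the Cauchy–Binet formula. Each non-leading choice of rows carries at least one additional factor $\varepsilon^2$. Lemma 1, (4) and (8) yield

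$$
\det\mathrm{Gram}(A_{\mathcal Q},a_j)=\varepsilon^{q(q+1)}\Delta_j^2\,(1+o(1)),
$$

$$
\det\mathrm{Gram}(A_{\mathcal Q},a_j,y')=\varepsilon^{(q+1)(q+2)}
\Bigl[\Bigl(\sum_{i\in\mathcal U}x_i\Delta_{ji}+\theta_j\Bigr)^2+\zeta_j^2\Bigr],
$$

where $|\theta_j|,|\zeta_j|\leqslant\varepsilon t_n^CX$.

The step is inner, so $b(q+1)=b(q)$. By (3),

$$
\sum_{i\in\mathcal U}x_i\frac{\Delta_{ji}}{\Delta_j}
=\frac{\gamma_{q+1}}{\gamma_q}\sum_{i\in\mathcal U}
\frac{x_i\,(t_i-t_j)}{D_{b(q)}(t_i)}\prod_{p\in\mathcal Q}(t_i-t_p)
=\Gamma\mu_0(\rho-t_j),
$$

where $\Gamma=(\gamma_{q+1}/\gamma_q)\prod_{p\in\mathcal Q}(-t_p)$ is independent of $j$ and bounded away from zero. By Lemma 1, (4) and (7), both $\theta_j$ and $\zeta_j$ are $o(|\Gamma\mu_0\Delta_j|)$. Therefore

$$
\|r_{\mathcal Q\cup\{j\}}\|=\varepsilon^{q+1}|\Gamma\mu_0|\,(1+o(1))\,\bigl(|\rho-t_j|+o(1)\bigr).
$$

Since $p_q$ minimizes the left-hand side, (6) follows. ∎

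## Appendix B. Existence of regular blocks

We prove Lemma 2 in two stages. We first show that at least $d$ poles are transcendental over all that can be obtained from the amplitudes, the nodes and the earlier poles. We then show that their blocks are regular.

### A. The field of limits

Consider the subfields

$$
\mathbb K_0=\mathbb Q(t_1,\dots,t_n),\qquad \mathbb K=\mathbb K_0(x_i:i\in\mathcal Q^\star)
$$

of $\mathbb F$. Let $\mathbb L$ be the set of finite limits of elements of $\mathbb K$. It is a subfield of $\mathbb R$.

**Lemma 6.** *The transcendence degree of $\mathbb L$ over $\mathbb Q$ is at most $d$.*

*Proof.* By (4), a non-constant monomial $t_1^{\nu_1}\cdots t_n^{\nu_n}$ with integer exponents has limit $0$ or $+\infty$. Each nonzero polynomial in the nodes thus has a single dominant term. It follows that each nonzero element of $\mathbb K_0$ is a rational multiple of a monomial, up to a factor $1+o(1)$. All finite limits of elements of $\mathbb K_0$ are therefore rational.

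Let $u_0,\dots,u_d\in\mathbb K$ have finite limits. Since $\mathbb K$ is generated over $\mathbb K_0$ by $d$ elements, $F(u_0,\dots,u_d)=0$ for some nonzero polynomial $F$ with coefficients in $\mathbb K_0$. Divide $F$ by a coefficient of largest modulus and take limits. This gives a nonzero polynomial with rational coefficients that vanishes at $(\lim u_0,\dots,\lim u_d)$. ∎

The numbers $z_1,\dots,z_{2d}$ are algebraically independent over $\mathbb Q$. By Lemma 6 and the additivity of transcendence degrees, $\mathbb L(z_1,\dots,z_{2d})$ has transcendence degree at least $d$ over $\mathbb L$. Hence at least $d$ indices $b\leqslant2d$ satisfy

$$
z_b\ \text{ is transcendental over }\ \mathbb L(z_1,\dots,z_{b-1}).
\tag{9}
$$

### B. Proof of Lemma 2

Let $b$ satisfy (9), and let $q$ be a step of block $b$. Write $\mathcal U=\mathcal U_q$ and $u=\mathrm{Card}\,\mathcal U$. Set

$$
\xi_i=\frac1{t_i},\qquad
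v_i=x_i\,t_i^{-b}\prod_{p\in\mathcal Q_q}\Bigl(1-\frac{t_i}{t_p}\Bigr),\qquad
G(\xi)=\prod_{l=1}^b\frac1{1+z_l\xi}.
$$

Then $w_i=v_iG(\xi_i)$ and $|w_i|\leqslant|v_i|$. The elements $v_i$ and $\xi_i$ belong to $\mathbb K$. So do

$$
\lambda_h=\sum_{i\in\mathcal U}v_i\xi_i^h\quad(0\leqslant h<u),\qquad \Lambda=\max_{0\leqslant h<u}|\lambda_h| .
$$

We first bound the weights by $\Lambda$. For $j\neq i$, we have $|\xi_i-\xi_j|\geqslant\xi_i/2$ and $0<\xi_j\leqslant1$. The coefficients of the Lagrange polynomial

$$
L_i(\xi)=\prod_{j\in\mathcal U\setminus\{i\}}\frac{\xi-\xi_j}{\xi_i-\xi_j}
$$

therefore have moduli summing to at most $(4t_i)^{u-1}$. Since $v_i=\sum_{j\in\mathcal U}v_jL_i(\xi_j)$, we obtain

$$
|w_i|\leqslant|v_i|\leqslant(4t_i)^{d-1}\Lambda .
\tag{10}
$$

In particular, $\Lambda>0$.

We next compare $\Lambda$ with $\mu_0$. Let $\sum_{h<u}g_h\xi^h$ interpolate $G$ at the points $\xi_i$, $i\in\mathcal U$. Then $\mu_0=\sum_{h<u}g_h\lambda_h$. All these points tend to 0. By Newton's interpolation formula and the mean value theorem for divided differences, $g_h$ tends to the $h$-th Taylor coefficient of $G$ at 0. This coefficient is $(-1)^hH_h(z_1,\dots,z_b)$, where $H_h$ is the sum of all monomials of degree $h$. Hence

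$$
\lim\frac{\mu_0}{\Lambda}=\sum_{h<u}(-1)^h\,\bar\lambda_h\,H_h(z_1,\dots,z_b),
\qquad \bar\lambda_h=\lim\frac{\lambda_h}{\Lambda}\in\mathbb L .
\tag{11}
$$

At least one $\bar\lambda_h$ equals $\pm1$, and $H_h$ is monic of degree $h$ in $z_b$. The sum in (11) is thus a nonzero polynomial in $z_b$ with coefficients in $\mathbb L(z_1,\dots,z_{b-1})$. By (9), its value is nonzero, so $\Lambda\leqslant C|\mu_0|$.

Together with (10) and $\lim t_i=+\infty$, this gives $|w_i|\leqslant t_i^d|\mu_0|$. Block $b$ is regular. ∎

## Appendix C. Analysis of the heights

### A. Proof of Lemma 4

We omit the argument $q$. Let $s\in\mathcal U$. By (4), the factor $|1-t_s/t_p|$ equals $t_s^{1+o(1)}$ if $p<s$ and $1+o(1)$ if $p>s$. Also $t_s+z_l=t_s^{1+o(1)}$. Hence

$$
|w_s|=|x_s|\,t_s^{\sigma_s+o(1)},
\qquad
|w_i|=|x_i|\,t_s^{o(1)}\quad\text{for }i\in\mathcal U,\ i<s .
$$

Let $W_s=\max\{|w_i|:i\in\mathcal U,\ i<s\}$. Unless $s$ is the smallest element of $\mathcal U$, it follows that

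$$
\lim\frac{\log(|w_s|/W_s)}{\log t_s}=\sigma_s-c_s .
\tag{12}
$$

Let $W=\max\{|w_i|:i\in\mathcal U,\ i\leqslant\ell\}$. Each $s\in\mathcal U$ above the leader has $\eta_s\geqslant2$, so $c_s>\sigma_s+1$. By (12), $|w_s|t_s=o(W_s)$. Induction on $s$ then gives

$$
|w_s|\,t_s=o(W)\qquad\text{for all }s\in\mathcal U,\ s>\ell .
\tag{13}
$$

Thus $|\mu_1|\leqslant d\,Wt_\ell$. By (5), $W\leqslant t_\ell^d|\mu_0|$, so $|\rho|\leqslant d\,t_\ell^{d+1}$. Applying (6) with $j=\ell$ yields

$$
t_{p_q}\leqslant3|\rho|+2t_\ell+1\leqslant t_\ell^{d+2}.
$$

By (4), this excludes $p_q>\ell$.

Now suppose that $\eta_\ell\leqslant-1$, so that $\sigma_\ell-c_\ell\geqslant1$. By (12), any weights of index below $\ell$ are $o(|w_\ell|)$. With (13), this gives

$$
\mu_0=w_\ell(1+o(1)),\qquad \mu_1=w_\ell t_\ell(1+o(1)).
$$

Hence $\rho=t_\ell(1+o(1))$. By (6), $t_{p_q}=t_\ell(1+o(1))$, which forces $p_q=\ell$. ∎

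### B. Evolution of the heights

The sets $\mathcal U_q$ decrease, so $c_s(q)$ is non-increasing in $q$ as long as $s$ is unselected. It can change only when a true atom is selected.

**Lemma 7.** *At any step $q$, there is at most one $s\in\mathcal U_{q+1}$ for which $c_s(q)$ and $c_s(q+1)$ are finite and different.*

*Proof.* Let $s$ be such an index. Then $i=p_q$ is a true atom and $X_s(q)=|x_i|$. As both values of $c_s$ are finite, $X_s(q+1)\geqslant|x_i|\,t_s^{-C}$.

Let $s'>s$ belong to $\mathcal U_{q+1}$. If $X_{s'}$ does not change, neither does $c_{s'}$. Otherwise $X_{s'}(q)=|x_i|$, and

$$
X_{s'}(q)\geqslant X_{s'}(q+1)\geqslant X_s(q+1)\geqslant X_{s'}(q)\,t_s^{-C}.
$$

Since $\log t_s=o(\log t_{s'})$, we again have $c_{s'}(q+1)=c_{s'}(q)$. So no index above $s$ has the stated property. ∎

### C. Proof of Lemma 5

Fix $h\in\{0,1\}$ and consider only the stalls whose leader has height $h$. We show that there are at most $3d\log_2d+8d$ of them.

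*1) Exceptional stalls.* Call a stall with leader $s$ *exceptional* if it is the first one led by $s$, or if $c_s$ has changed since the previous one led by $s$. The value of $c_s$ is finite at each of these stalls. By monotonicity, it is also finite between them. Fewer than $d$ steps select a true atom, so Lemma 7 bounds the number of exceptional stalls by $2d$.

*2) Marks.* Consider a non-exceptional stall at step $q$ with leader $s$. Let $q^-$ be the previous stall led by $s$. Then $c_s$ is constant on $[q^-,q]$. By Lemma 4, $\eta_s(q^-+1)=h-1$, whereas $\eta_s(q)=h$.

Let $\nu$ be the first time in $(q^-,q]$ with $\eta_s(\nu)\geqslant h$. A height can increase only when $b$ increases, and then by at most one. Hence $\nu$ is a multiple of $R$ and $\eta_s(\nu)=h$. We call $\nu$ the *mark* of the stall. There are at most $2d$ possible marks, and any later mark of the same leader exceeds $q$.

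Suppose that another stall has the same mark $\nu$ and a leader $s'>s$. We claim that

$$
s'\notin\mathcal U_q .
\tag{14}
$$

Assume otherwise. Every index selected below $s$ is also below $s'$, so $\sigma_{s'}-\sigma_s$ is non-decreasing. On $[\nu,q]$, moreover, $c_s$ is constant and $c_{s'}$ is non-increasing. Therefore

$$
\eta_{s'}(q)-\eta_s(q)\leqslant\eta_{s'}(\nu)-\eta_s(\nu)=0 .
$$

Then $\eta_{s'}(q)\leqslant1$, although $s$ is the leader at step $q$. This proves (14).

*3) Halving.* Let $T_s$ be the largest $q'<2Rd$ with $s\in\mathcal U_{q'}$. To the stall above we attach two integers:

- $\alpha$, the number of multiples of $R$ in $[\nu,T_s]$;
- $\beta$, the number of multiples of $R$ in $[\nu,q]$.

They satisfy $1\leqslant\beta\leqslant\alpha\leqslant2d$. Call the stall *long* if $\beta\geqslant\alpha/2$, and *short* otherwise.

After a long stall, every later marked stall with the same leader has its mark beyond $q$. Its value of $\alpha$ is thus at most $\alpha-\beta\leqslant\alpha/2$. A sequence of integers in $[1,2d]$, each at most half of the previous one, has at most $\log_2d+2$ terms. So each true atom leads at most $\log_2d+2$ long stalls.

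For a short stall, (14) shows that every stall with the same mark and a larger leader $s'$ has $T_{s'}<q$. Its value of $\alpha$ is thus at most $\beta<\alpha/2$. Stalls that share a mark have distinct leaders. Ordering them by leader shows that each mark carries at most $\log_2d+2$ short stalls.

The number of stalls at height $h$ is therefore at most

$$
2d+(d+2d)(\log_2d+2)=3d\log_2d+8d .
$$

Summing over $h\in\{0,1\}$ completes the proof. ∎
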